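# Maximal Matching Is Harder Than Connectivity in Clique Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly $k$ players can compute a maximal matching of an $n$-vertex graph whose vertices are randomly partitioned among them, when each link carries $O(\beta\log n)$ bits per round. It is known that $\tilde O(n/(\beta k))$ rounds suffice. Connectivity and minimum spanning trees need only $\tilde O(n/k^2)$ rounds for $\beta=1$, and it has been open whether the same holds for maximal matching.

We show that it does not. For $\log^{104}n\le k\le\sqrt n/\log n$, every randomized algorithm that succeeds with high probability needs $\tilde\Omega\big(n/(\beta k^{31/16})\big)$ rounds. The same bound holds for constant-factor approximate matching, maximal independent set, and breadth-first search.

We also show that polynomial-round algorithms for maximal matching or maximal independent set in the congested clique must send $\tilde\Omega(n^{33/32})$ messages. This gives a polynomial round lower bound in the node-capacitated clique.

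## 1 Introduction

Systems for processing large graphs usually store each vertex, together with its incident edges, on one of several machines. Multiplying the number of machines by $k$ multiplies the number of links by about $k^2$, so one may hope for a running time of $\tilde O(n/k^2)$. For connectivity and minimum spanning trees this is achievable [16].

For symmetry breaking, the best known bounds on dense graphs are a factor $k$ larger. In particular, the batch-dynamic maximal matching algorithm of Li, Robinson, and Zhu [14] spends $O(\lceil n/(\beta k)\rceil\log n)$ rounds on computing its initial matching. In this work, we show that a polynomial part of this factor is unavoidable.

**The $k$-Clique Message Passing Model.** We use the model of [14]. There are $k$ players $P_1,\dots,P_k$ with unlimited local memory and computation. In each synchronous round, every player may send $O(\beta\log n)$ bits to every other player, where $\beta\ge1$. For $\beta=1$, this is the $k$-machine model [10].

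**Input Assignment and Output.** The input is a graph on the vertex set $[n]$. Each vertex is assigned to a uniformly random player, its *host*, independently of the graph and of the other vertices. We write $V_i$ for the vertices hosted by $P_i$. A player knows all edges incident to its vertices. We also give every player the entire partition and a shared random string, which only strengthens a lower bound.

The output is local. A matched edge must be output by the host of at least one endpoint. For a maximal independent set (MIS), the host of $v$ outputs whether $v$ belongs to the set. For a breadth-first search (BFS) tree of the component of a given root, the host of $v$ outputs the parent of $v$.

An algorithm succeeds *with high probability* (w.h.p.) if, on every graph, it fails with probability $n^{-\Omega(1)}$ over the partition and the random string. Logarithms are binary, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $n$.

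### 1.1 Our Contributions

> **Theorem 1.** Let $\log^{104}n\le k\le\sqrt n/\log n$. Consider an algorithm in the $k$-clique message passing model with random vertex partitioning that, w.h.p., computes one of the following within $T$ rounds:
>
> 1. a maximal matching, or any constant-factor approximation of a maximum matching;
> 2. a maximal independent set;
> 3. a BFS tree.
>
> Then
> $$T=\Omega\left(\frac{n}{\beta\,k^{31/16}\log^7 n}\right).$$
> For problems 1 and 2, this holds already on graphs of maximum degree at most $k^{1/4}$.

For $k=n^{\Omega(1)}$ in this range and $\beta=1$, these problems are therefore polynomially harder than connectivity. The bound also applies to the initialization time of every dynamic algorithm that, as in [14], holds a maximal matching when its initialization ends.

Li, Robinson, and Zhu close their paper with a question about the message complexity of maximal matching in the congested clique. There, each vertex is its own player and knows the IDs of its neighbors. Our technique gives a superlinear lower bound.

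> **Theorem 2.** Let $\log^{26}n\le\Delta\le n^{1/8}/\log n$. Every congested clique algorithm that w.h.p. computes a maximal matching or an MIS on graphs of maximum degree $\Delta$ in $n^{O(1)}$ rounds sends $\tilde\Omega(n\Delta^{1/4})$ messages. In the node-capacitated clique, where a node sends and receives $O(\log n)$ messages per round, both problems require $\tilde\Omega(\Delta^{1/4})$ rounds.

For the largest $\Delta$, these bounds are $\tilde\Omega(n^{33/32})$ messages and $\tilde\Omega(n^{1/32})$ rounds.

Our bounds do not match the known upper bounds. In particular, we do not show that the initialization time of [14] is optimal. We have not optimized the powers of $\log n$.

### 1.2 Related Work

Konrad, Pemmaraju, Riaz, and Robinson [12] showed that MIS in the $k$-machine model takes $\tilde O(\min\{n/k,|E|/k^2\})$ rounds and requires $\tilde\Omega(n/k^2)$ rounds. The same upper bound holds for maximal matching [3, 14]. Latypov, Lenzen, and Uitto [13] recently obtained $\tilde O(n/k^2+1)$ rounds for maximal matching in nearly regular graphs. Theorem 1 rules out extending their bound to all graphs.

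In the node-capacitated clique, Augustine et al. [2] solve both problems in a number of rounds nearly linear in the arboricity. They suggest that MIS needs some communication for every edge. Theorem 2 shows that a polynomial dependence on the degree is necessary.

To our knowledge, no $k$-machine lower bound polynomially above $n/k^2$ was known for maximal matching or MIS. The standard methods stop there:

- With two players, both problems can be solved with $O(n\log n)$ bits. Splitting the players into two halves therefore gives at most $\tilde\Omega(n/k^2)$ rounds.
- The larger bounds of [10, 17] force some player to learn a large output. This includes the $\tilde\Omega(n/k)$ bound for spanning and BFS trees, which requires both hosts to output every tree edge. Under our output requirement, spanning trees take $\tilde O(n/k^2)$ rounds [16].
- Bounds for edge-partitioned inputs [8, 22] do not cover our setting, where each edge is known to the hosts of both endpoints.

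Lower bounds that do allow this sharing of edges are known for blackboard protocols with few rounds [1] and for comparison-based algorithms [15]. We make neither restriction.

Our proof uses several earlier ideas. Hiding a matching behind a few high-degree vertices is familiar from sublinear algorithms [5, 18]. Viewing a probability as a low-degree polynomial in the intersection size is due to Razborov [21]. Exploiting a high-order zero, and comparing instances with different numbers of solutions, come from direct product theorems [9, 11]. Our thick sets are a variant of those of Raz and McKenzie [20]. We also use correlation reduction by conditioning [19], and we spread a third party's influence over many copies, as in [4]. The new part is the reduction of the $k$-player problem to a sequence of two-player problems by leaving a few players unchecked.

## 2 The Hidden Edges Problem

We work in a slightly stronger model. In a *protocol*, the players exchange messages of any length, in synchronous rounds, with a coordinator who knows only the partition and the random string. The protocol has *cost* $C$ if, for every fixed partition and random string, each player's conversation with the coordinator takes at most $2^C$ values over all inputs. By routing messages through the coordinator, a $T$-round algorithm becomes a protocol of cost $O(T\beta k\log n)$.

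**Parameters.** Let $n$ be sufficiently large, let $k$ be as in Theorem 1, and put
$$m=\frac nk,\quad h=\frac n{k^2},\quad q=\frac1{\log n},\quad d=\frac{k^{1/4}}{\log^6n},\quad \gamma=\frac1{dq^2},\quad c=\frac{m\,d^{1/4}}{\log^3n}.$$
Then $m\ge\sqrt n$, $h\ge\log^2n$, $d\ge\log^{20}n$, and $c\ge m\log^2 n$.

**The Input Distribution.** Each vertex $v$ independently receives a *type* $z(v)\in\{0,1\}$ with law $\pi$, where $\pi(0)=q$ and $\pi(1)=1-q$. Let $U$ be the set of vertices of type 1, and $W$ the set of vertices of type 0. For a parameter $t$, define
$$\nu_t(1,1)=tq^2,\qquad \nu_t(0,1)=\nu_t(1,0)=q-tq^2,\qquad \nu_t(0,0)=1-2q+tq^2,$$
$$w_t(a,b)=\frac dn\cdot\frac{\nu_t(a,b)}{\pi(a)\pi(b)}.$$
For every $t$, both marginals of $\nu_t$ equal $\hat\pi$, where $\hat\pi(0)=1-q$ and $\hat\pi(1)=q$. For complex $|t|\le4$ we have $|w_t(a,b)|\le d/(nq^2)$.

For $t\in[0,1]$, let $\Pr_t[\,\cdot\mid z]$ be the law under which each pair $uv$ is independently an edge with probability $w/(1+w)$, where $w=w_t(z(u),z(v))$. Our input graph $G$ is drawn with $t=\gamma$. An edge is *hidden* if both endpoints lie in $U$.

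**Lemma 1.** *With probability $1-o(1)$:*

- *(a) $|W|\le2qn$, all degrees are at most $2d\log n$, and every vertex of $W$ has at most $2d$ neighbors in $U$;*
- *(b) $G[U]$ has at least $n/20$ isolated edges;*
- *(c) at least $n/10$ vertices $v\in U$ with $v>n/2$ have a neighbor $u\in U$ with $1<u\le n/2$.*

*Proof.* A vertex of type $a$ has expected degree at most $d\hat\pi(a)/\pi(a)\le d\log n$. A vertex of $W$ has at most $d$ neighbors in $U$ in expectation. Chernoff bounds give (a).

The graph $G[U]$ is a binomial random graph on $(1-o(1))n$ vertices with edge probability $(1+o(1))/n$. The counts in (b) and (c) have expectations $(e^{-2}/2+o(1))n$ and $((1-e^{-1/2})/2+o(1))n$. Both are concentrated by Chebyshev's inequality. ∎

In the *hidden edges problem*, each player receives its incident edges and the types of its own vertices. The host of vertex 1 is also told all types. At the end, each player *lists* at most one incident edge for each of its vertices.

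> **Theorem 3.** Fix $\varepsilon>0$. For sufficiently large $n$, no protocol of cost at most $c/2$ lists at least $\varepsilon n$ distinct hidden edges with probability at least $2/3$.

We prove Theorem 3 in Section 3. The next lemma transfers it to our three problems.

**Lemma 2.** *A protocol that w.h.p. solves one of the problems in Theorem 1 has cost $\Omega(c/\log n)$. For matching and MIS, it need only be correct on graphs of maximum degree at most $k^{1/4}$.*

*Proof.* In each case we list $\Omega(n)$ hidden edges with probability $1-o(1)$, using $O(\log n)$ runs of the protocol. Every run is on a graph that is independent of the partition. The degree claim follows from $2d\log n\le k^{1/4}$.

*Matching.* By Lemma 1(b), an $\alpha$-approximate matching has at least $n/(20\alpha)$ edges. At most $|W|=o(n)$ of them are not hidden. A maximal matching is a 2-approximation.

*BFS.* Make vertex 1 the root, and replace its edges by edges to all $u\in U$ with $1<u\le n/2$. The players can do this without communication. Each vertex counted in Lemma 1(c) is now at distance two from the root, so the edge to its parent is hidden.

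*MIS.* Perform $s=\Theta(\log n)$ runs. In each run, keep every pair of vertices independently with probability $1/10$, using shared randomness, and compute an MIS of the kept edges of $G$. Choose the constant in $s$ so that, with probability $1-o(1)$, every pair is kept in at least $0.09s$ runs and any two distinct pairs are kept together in at most $0.02s$ runs.

The *score* of an edge at its endpoint $u$ is the number of runs in which the edge is kept and $u$ is outside the MIS. For each $u$, its host lists an edge of highest score at $u$.

In each run, pairs in $W$ are kept edges with probability $\Omega(d/(nq^2))$. By a union bound, w.h.p. every independent set contains $O(nq^2\log n/d)$ vertices of $W$. Call $u\in U$ *spoiled* in a run if it has a neighbor in $W$ that belongs to the MIS. By Lemma 1(a), each run spoils $O(n/\log n)$ vertices. Hence all but $o(n)$ vertices are spoiled in at most $0.01s$ runs.

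Let $uv$ be an isolated edge of $G[U]$ between two such vertices. Whenever it is kept, an endpoint is outside the MIS. So its score at one endpoint, say $u$, is at least $0.045s$. If $u$ is outside the MIS, then $uv$ is kept or $u$ is spoiled. Thus every other edge has score at most $0.03s$ at $u$, and $uv$ is listed. ∎

Lemma 2 gives $T\beta k\log n=\Omega(c/\log n)$. Since $c=n/(k^{15/16}\log^{4.5}n)$, Theorem 1 follows.

## 3 A Lower Bound for Finding Hidden Edges

Suppose that a protocol violates Theorem 3. By averaging, we can fix the random string and a partition with $m/2\le|V_i|\le2m$ for all $i$, so that the resulting deterministic protocol succeeds with probability at least $1/2$.

**Notation.** Let $z_i$ be the types of $V_i$. The *block* $A_{ij}=A_{ji}$ is the set of edges between $V_i$ and $V_j$.

The *view* $\tau_i$ of $P_i$ consists of its conversation and its list. A list has $O(m\log n)=o(c)$ bits, so $\tau_i$ takes at most $2^c$ values. A *transcript* is a tuple $\Pi=(\tau_1,\dots,\tau_k)$ that occurs on some input.

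For a pair of players $e=\{i,j\}$, let $M_e$ be the set of listed pairs between $V_i\cap U$ and $V_j\cap U$. It is a function of $\Pi$ and $z$. We also put
$$f=\frac{n}{c\log n},\qquad \kappa=\left\lceil\frac{h\sqrt d}{\log^2n}\right\rceil .$$
Then
$$1\le f=o(k),\qquad \frac cf\le\frac{\kappa}{\log^3n},\qquad \kappa\ge\log^{10}n,\qquad \kappa\sqrt\gamma=O\Big(\frac h{\log n}\Big).\tag{1}$$
The information-theoretic facts (I1)–(I3) used below are stated in Appendix A.

### 3.1 High-level Overview

We reward an execution with a factor 2 for each hidden edge it lists. The expected reward is $2^{\Omega(n)}$. We then remove the rewards one block at a time, changing the law of that block so that the total weight falls by a factor of only $2^{o(h)}$. After about $k^2/2$ steps, the weight is still $2^{\Omega(n)}$. Without rewards, however, it is essentially a probability, which is a contradiction.

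For one block, the probability that the listed hidden edges are present and that both players behave as recorded is, up to normalization, a polynomial in $t$. It has a zero of order $|M_e|$ at $t=0$, close to the true parameter $\gamma$. If it is not too large on a complex disc, then some $t\in[0,1]$ recovers almost the entire reward.

There are two obstacles. First, the transcript may determine a block once all other blocks are fixed, for instance through a hash of a player's entire input. We therefore stop checking the behavior of about $f$ players. This costs a factor $2^{O(cf)}=2^{o(n)}$ and turns their edges into private randomness for everyone else.

Second, the coordinator may learn all types and use them to correlate two players. Here we use that each player's state is short. Conditioned on the states of about $\sqrt k$ other players, a typical pair is close to independent, and its types are close to their original law.

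### 3.2 Unchecked Players

For $F\subseteq[k]$, let $R=[k]\setminus F$ and $z_F=(z_j)_{j\in F}$. The *row* of $i\in R$ is $x_i=(A_{ij})_{j\in R\setminus\{i\}}$. We write $x_{ij}$ for its $j$-th entry and $x_i^{-j}$ for the row without that entry.

**Lemma 3.** *There is a set $F$ of at most $2f$ players, including the host of vertex 1, such that*
$$\sum_{i\ne j\in R}\mathbf I[\tau_i:A_{ij}\mid z_i,z_F,x_i^{-j}]=O\Big(\frac{k^2\kappa}{\log^2n}\Big).$$

*Proof.* Let $g(F)=\sum_{i\in[k]}\mathbf H[\tau_i\mid z,(A_{ij})_{j\notin F\cup\{i\}}]$. Each summand is nondecreasing in $F$, and $0\le g\le kc$. Start with the host of vertex 1, and keep adding any player that increases $g$ by more than $kc/f$. At most $f$ players are added. Summing the final increments over $j\in R$ gives
$$\sum_{i\ne j\in R}\mathbf I[\tau_i:A_{ij}\mid z,x_i^{-j}]\le k^2c/f.\tag{2}$$

Fix distinct $i,j\in R$ and let $C=(z_i,z_F,x_i^{-j})$. Given $C$, the pairs consisting of $z(v)$ and the edges from $v$ to $V_i$ are independent over $v\in V_j$. Whatever its type, $v$ has no such edge with probability at least $1-2md/(nq^2)\ge1/2$. Lemma 10 in Appendix A therefore gives
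$$\mathbf I[\tau_i:A_{ij}\mid C]\le O(\log n)\cdot\big(\mathbf I[\tau_i:A_{ij}\mid C,z_j]+\mathbf I[\tau_i:z_j\mid z_i,z_F,x_i]\big).$$

Given $(C,z_j)$, the block $A_{ij}$ is independent of the remaining types. By (I1), the first term is at most the corresponding term of (2). Given $(z_i,z_F,x_i)$, the vectors $z_j$ for $j\in R\setminus\{i\}$ are independent. By (I2), the second terms sum to at most $c$ for each $i$. The total is $O(\log n)\cdot(k^2c/f+kc)$, and (1) completes the proof. ∎

Fix this $F$. For $i\in R$, a view $\tau$, and a row $x$, let $\phi_i(\tau,x)$ be the probability that $P_i$ sends and lists exactly what $\tau$ records, when it has row $x$ and receives the messages recorded in $\tau$. The probability is over its remaining blocks $(A_{ij})_{j\in F\cup\{i\}}$, given $z$. Thus $\phi_i$ depends on $z$ only through $z_i$ and $z_F$.

**Lemma 4.** *For every $z$:*

- *(a) $\sum_\Pi\prod_{i\in R}\phi_i(\tau_i,x_i)\le2^{c|F|}$ for all rows $(x_i)_{i\in R}$, even if $x_{ij}\ne x_{ji}$ for some pairs;*
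- *(b) in the real execution, $\Pr[\Pi\mid z,(x_i)_{i\in R}]\le\prod_{i\in R}\phi_i(\tau_i,x_i)$.*

*Proof.* Given $z$, the remaining blocks of different players in $R$ are independent of each other and of the rows. So the product is the probability that all players in $R$ behave as recorded in $\Pi$. This proves (b).

Now fix arbitrary inputs for the players in $R$. By induction on the rounds, two transcripts that are compatible with these inputs and agree on $(\tau_i)_{i\in F}$ are equal. Hence at most $2^{c|F|}$ transcripts are compatible. Taking expectations proves (a). ∎

### 3.3 Thick Sets of Rows

Lemma 3 is an average over real executions. Since we will change the input law, we need a property that holds at every point.

Let $\mu_{ij}$ be the law of $A_{ij}$ given only $z_i$. For a set $S$ of rows of $P_i$ and $x\in S$, the *fiber* $S_{x,j}$ is the set of blocks that can replace the $j$-th entry of $x$ without leaving $S$. Define
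$$\operatorname{def}_S(x)=\sum_{j\in R\setminus\{i\}}\log\frac1{\mu_{ij}(S_{x,j})}.$$
We call $S$ *$\theta$-thick* if $\operatorname{def}_S(x)\le\theta$ for all $x\in S$. A union of $\theta$-thick sets is $\theta$-thick.

Let $B_i(\tau,\lambda)$ be the set of rows $x$ that have at most $4md\log n$ edges and satisfy $\phi_i(\tau,x)\ge2^{-\lambda}$. Let $S_i(\tau,\lambda,\theta)$ be its largest $\theta$-thick subset. These sets depend on $z$ only through $z_i$ and $z_F$.

In the real execution, put $\lambda_i=\lceil\log(1/\phi_i(\tau_i,x_i))\rceil$. Let $\theta_i$ be the least integer with $x_i\in S_i(\tau_i,\lambda_i,\theta_i)$, and set $\theta_i=0$ if $x_i$ has too many edges. Every edge and every non-edge has probability at least $1/(2n)$, so $\lambda_i,\theta_i\in\{0,\dots,n^3\}$.

**Lemma 5.** $\mathbf E\big[\sum_{i\in R}\theta_i\big]=O(k^2\kappa/\log^2n)$.

*Proof.* Order $B=B_i(\tau_i,\lambda_i)$ by repeatedly deleting a row that maximizes $\operatorname{def}$ with respect to the current set. For $x\in B$, let $B^x$ be the current set just before $x$ is deleted, and let $u_j(x)$ be the $\mu_{ij}$-measure of the fiber $(B^x)_{x,j}$. Put $u_j(x)=1$ for $x\notin B$. By the deletion rule, $B^x$ is $\operatorname{def}_{B^x}(x)$-thick. Therefore
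$$\theta_i\le1+\sum_j\log\frac1{u_j(x_i)}.$$

Fix all entries except the $j$-th. On the rows of $B$ that agree with these entries, the values of $u_j$ are the partial sums of the $\mu_{ij}$-masses in reverse order of deletion. If these rows have total mass $s$, then
$$\mathbf E_{\mu_{ij}}\big[u_j^{-1/2}\big]\le\int_0^su^{-1/2}\,du+(1-s)\le2.$$
Given $(z_i,z_F,x_i^{-j})$, the law of $A_{ij}$ is $\mu_{ij}$. Applying (I3) conditionally on these variables and on $(\tau_i,\lambda_i)$ gives
$$\tfrac12\,\mathbf E\Big[\log\frac1{u_j(x_i)}\Big]\le\mathbf I[\tau_i,\lambda_i:A_{ij}\mid z_i,z_F,x_i^{-j}]+1.$$
The variable $\lambda_i$ contributes $O(\log n)$ to this information. Now sum over $i$ and $j$ and apply Lemma 3. ∎

### 3.4 Hybrid Weights

Call $z$ *balanced* if $\big||V_i\cap W|-q|V_i|\big|\le\sqrt m\log n$ for all $i$. Let $\mathcal E$ be the event that all of the following hold:

- the protocol lists at least $\varepsilon n$ hidden edges;
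- $z$ is balanced and all degrees are at most $2d\log n$;
- every block, including each $A_{ii}$, has at most $10h$ hidden edges;
- $\sum_i\theta_i\le k^2\kappa/\log n$.

Given $z$, a block has at most $5h$ hidden edges in expectation, and $h\ge\log^2n$. Chernoff bounds, Lemmas 1 and 5, and Markov's inequality show that $\Pr[\mathcal E]\ge1/3$.

Hence, with probability at least $1/6$, the vector $z$ satisfies $\Pr[\mathcal E\mid z]\ge1/6$. Fix a value of $z_F$ conditioned on which this still has probability at least $1/6$. Let $\mathcal Z$ be the set of these vectors $z$ that extend $z_F$. All of them are balanced.

A *record* is a tuple $\sigma=(\Pi,(\lambda_i,\theta_i)_{i\in R})$ with $\lambda_i,\theta_i\in\{0,\dots,n^3\}$. It is *admissible* for $z$ if $\sum_i\theta_i\le k^2\kappa/\log n$ and $|M_e|\le10h$ for all $e\in\binom R2$.

A *state* is a triple $(z,\sigma,x)$ in which $z\in\mathcal Z$, the record $\sigma$ is admissible, and $x=(x_i)_{i\in R}$ satisfies $x_i\in S_i(\tau_i,\lambda_i,\theta_i)$ for all $i$. We do not require $x_{ij}=x_{ji}$.

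For $e=\{i,j\}$ with $i<j$, define two weights on pairs of blocks:
$$\rho^{\rm real}_e(A,A')=2^{|M_e|}\cdot\mathbf 1[M_e\subseteq A=A']\cdot\Pr\nolimits_\gamma[A_{ij}=A\mid z],$$
$$\rho^{\rm free}_e(A,A')=\tfrac12\,\mathbf 1[A=A']\int_0^1\Pr\nolimits_t[A_{ij}=A\mid z]\,dt+\tfrac12\,\mu_{ij}(A)\,\mu_{ji}(A').$$
The second weight is a probability distribution that does not depend on $\sigma$. For $J\subseteq\binom R2$ with complement $\bar J$, let
$$Z(z,J)=\sum_{(\sigma,x)}2^{-\sum_i\lambda_i}\prod_{e\in J}\rho^{\rm free}_e(x_{ij},x_{ji})\prod_{e\in\bar J}\rho^{\rm real}_e(x_{ij},x_{ji}),\tag{3}$$
where the sum is over all states with first component $z$.

**Lemma 6.** *For all $z\in\mathcal Z$ and all $J$,*
$$Z(z,\emptyset)\ge2^{\varepsilon n-o(n)}\qquad\text{and}\qquad Z(z,J)\le2^{10h|\bar J|+o(n)}.$$

*Proof.* Consider a transcript $\Pi$ and rows $x$ that occur together with $z$ in some execution in $\mathcal E$. With the values $\lambda_i,\theta_i$ of that execution, they form a state. By Lemma 4(b), $2^{-\sum_i\lambda_i}\ge2^{-k}\Pr[\Pi\mid z,x]$.

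The blocks that are internal to a player or touch $F$ contain at most $10h(2f+1)k=o(n)$ hidden edges. Hence $\sum_{e\in\binom R2}|M_e|\ge\varepsilon n-o(n)$. Summing over these $(\Pi,x)$ gives $Z(z,\emptyset)\ge2^{\varepsilon n-o(n)}\Pr[\mathcal E\mid z]$, which proves the first bound.

For the second bound, $\rho_e^{\rm real}$ is at most $2^{10h}$ times a probability distribution that does not depend on $\sigma$. For fixed $x$, Lemma 4(a) yields
$$\sum_\sigma\prod_{i\in R}2^{-\lambda_i}\,\mathbf 1[x_i\in S_i(\tau_i,\lambda_i,\theta_i)]\le(n^3+1)^{2k}\,2^{2cf}=2^{o(n)}.$$
Averaging over $x$ completes the proof. ∎

### 3.5 Most Pairs of Players Are Good

Fix $e=\{i,j\}$ and let $N=|V_i||V_j|d/n\le4hd$. For sets of blocks $\mathcal A$ and $\mathcal B$, define the polynomial
$$Q_{\mathcal A,\mathcal B}(t)=\exp(-N)\sum_{A\in\mathcal A\cap\mathcal B}\ \prod_{uv\in A}w_t(z(u),z(v)).$$
Let $r=\lfloor k/(d^{3/2}\log^7n)\rfloor$. Then $r\ge1$ and
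$$r\kappa=\Theta\Big(\frac m{d\log^9n}\Big).\tag{4}$$
We first bound this polynomial when the two players are independent.

**Lemma 7.** *Let $(z_i,\mathcal A)$ and $(z_j,\mathcal B)$ be independent random pairs, where $z_i\sim\pi^{V_i}$ and $z_j\sim\pi^{V_j}$. With probability at least $1-2^{-r\kappa}$, we have $|Q_{\mathcal A,\mathcal B}(t)|\le2^\kappa$ for all complex $|t|\le2$.*

*Proof.* Write $Q=Q_{\mathcal A,\mathcal B}$ and fix $t$ with $|t|=4$. With $s(0)=-1$ and $s(1)=1$, we have
$$\nu_t(a,b)=\hat\pi(a)\hat\pi(b)+(t-1)q^2s(a)s(b).$$
The vectors $\sqrt{\hat\pi}$ and $s/\sqrt{\hat\pi}$ are orthogonal. So the matrix with entries $\nu_t(a,b)/\sqrt{\hat\pi(a)\hat\pi(b)}$ has singular values $1$ and $|t-1|q/(1-q)\le1$. Tensor products of such matrices have norm 1. Therefore, for all $\varphi,\psi:\{0,1\}^\ell\to[0,1]$ and $t_1,\dots,t_\ell\in\{t,\bar t\}$,
$$\Big|\sum_{a,b\in\{0,1\}^\ell}\varphi(a)\psi(b)\prod_{p=1}^\ell\nu_{t_p}(a_p,b_p)\Big|\le1.\tag{5}$$

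Expand $\exp(2rN)\,\mathbf E\big[Q(t)^rQ(\bar t)^r\big]$ as a sum over $2r$-tuples of blocks. View each tuple as a bipartite multigraph $\Gamma$ whose edges have $2r$ colors. Suppose that $\Gamma$ has $\ell$ components consisting of a single edge, and $\ell'$ other edges.

Condition on the types of all vertices outside the $\ell$ single edges. The other edges then contribute a fixed factor of modulus at most $(d/(nq^2))^{\ell'}$. Let $\varphi$ be the conditional probability that all $2r$ blocks lie in $\mathcal A$, as a function of the $\ell$ remaining types in $V_i$. Define $\psi$ likewise for $\mathcal B$ and $V_j$. By independence and (5), the term of $\Gamma$ has modulus at most
$$(d/n)^\ell\,\big(d/(nq^2)\big)^{\ell'}.$$

Accordingly, give a single edge weight $d/n$, and give a connected set of $p\ge2$ colored edges weight $(d/(nq^2))^p$. Since $\Gamma$ is determined by its components, the sum over $\Gamma$ is at most the exponential of the total weight of all connected sets.

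Single edges have total weight $2rN$. A colored edge meets at most $8rm$ others. By counting rooted ordered spanning trees, it lies in at most $(32rm)^{p-1}$ connected sets of size $p$. The sets of size at least two therefore have total weight at most
$$\frac{2rN}{q^2}\sum_{p\ge2}\Big(\frac{32rd}{kq^2}\Big)^{p-1}=O\Big(\frac{rh\sqrt d}{\log^3n}\Big)=o(r\kappa).$$
We conclude that $\mathbf E|Q(t)|^{2r}\le2^{o(r\kappa)}$.

By Cauchy's formula, $\max_{|t|\le2}|Q|$ is at most twice the average of $|Q|$ on the circle $|t|=4$. Jensen's inequality then gives $\mathbf E\max_{|t|\le2}|Q|^{2r}\le4^r2^{o(r\kappa)}$, and the lemma follows from Markov's inequality. ∎

For a state, let $\mathcal A_{ij}$ be the $j$-th fiber of $S_i(\tau_i,\lambda_i,\theta_i)$ at $x_i$. Define $Q_e=Q_{\mathcal A,\mathcal B}$ with
$$\mathcal A=\{A\in\mathcal A_{ij}:M_e\subseteq A\},\qquad\mathcal B=\mathcal A_{ji}.$$
We call $e$ *good* in this state if

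- **(G1)** $\mu_{ij}(\mathcal A_{ij})\ge2^{-\kappa}$ and $\mu_{ji}(\mathcal A_{ji})\ge2^{-\kappa}$, and
- **(G2)** $|Q_e(t)|\le2^\kappa$ for all complex $|t|\le2$.

Whether $e$ is good does not depend on the two entries $x_{ij}$ and $x_{ji}$.

**Lemma 8.** *Consider any distribution on states in which $z$ has law $\pi^n$ conditioned on $\mathcal Z$. An independent, uniformly random pair $e\in\binom R2$ is good with probability $1-O(1/\log n)$.*

*Proof.* In every state,
$$\sum_{i\ne j}\log\frac1{\mu_{ij}(\mathcal A_{ij})}\le\sum_i\theta_i\le\frac{k^2\kappa}{\log n}.$$
So (G1) fails for an $O(1/\log n)$ fraction of the pairs.

For (G2), let $Y_i=(z_i,\tau_i,\lambda_i,\theta_i,x_i,(M_e)_{e\ni i})$. The row $x_i$ has at most $4md\log n$ edges, so $Y_i$ has entropy at most $\Lambda=O(md\log^2n)$. Since $z_F$ is fixed, $Y_i$ determines $(z_i,\mathcal A)$ and $Y_j$ determines $(z_j,\mathcal B)$.

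Choose distinct $i,j\in R$ at random. Choose a size uniformly from $\{0,\dots,\lceil\sqrt k\rceil-1\}$, and a random set $X\subseteq R\setminus\{i,j\}$ of that size. Write $Y_X=(Y_p)_{p\in X}$. The chain rule along a random ordering of $R\setminus\{i\}$ gives
$$\mathbf E_{i,j,X}\ \mathbf I[Y_i:Y_j\mid Y_X]\le\Lambda/\sqrt k.\tag{6}$$

The law of $(z_i)_{i\in R}$ has divergence at most $\log6$ from the product law. Conditioning on $Y_X$ increases the expected divergence by at most $|X|\Lambda$. By (I2),
$$\mathbf E_{i,X,Y_X}\ \mathbf D\big(\operatorname{law}(z_i\mid Y_X)\,\big\|\,\pi^{V_i}\big)=O(\Lambda/\sqrt k).\tag{7}$$

Given $i,j,X$ and $Y_X$, define a reference law under which $Y_i$ and $Y_j$ are independent. To generate $Y_i$, draw $z_i\sim\pi^{V_i}$ and then draw the rest from its true law given $(z_i,Y_X)$. If this value of $z_i$ is impossible, use a dummy value with $\mathcal A=\emptyset$. Generate $Y_j$ in the same way.

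By Lemma 7, (G2) fails with probability at most $2^{-r\kappa}$ under the reference law. The divergence of the true law from the reference law is the information term in (6) plus the two divergence terms in (7) for $i$ and $j$. By (I3) and (4), the true probability that (G2) fails is at most
$$O\Big(\frac{\Lambda/\sqrt k}{r\kappa}\Big)=O\Big(\frac{d^2\log^{11}n}{\sqrt k}\Big)=O\Big(\frac1{\log n}\Big).\qquad∎$$

### 3.6 Removing the Reward from a Good Pair

We use two classical inequalities; see [6].

- *Markov brothers.* A real polynomial $P$ of degree $D$ satisfies $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$.
- *Bernstein.* A polynomial of degree $D$ with modulus at most 1 on $[-1,1]$ has modulus at most $(b+\sqrt{1+b^2})^D\le\exp(Db)$ on and inside the ellipse with foci $\pm1$ and semi-minor axis $b$. This ellipse contains the disc of radius $b$ about the origin.

**Lemma 9.** *There is a number $L=O(h/\log n)$ such that, whenever $e=\{i,j\}$ is good in a state,*
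$$\sum_{A\in\mathcal A_{ij},\,A'\in\mathcal A_{ji}}\rho_e^{\rm real}(A,A')\ \le\ 2^L\sum_{A\in\mathcal A_{ij},\,A'\in\mathcal A_{ji}}\rho_e^{\rm free}(A,A').\tag{8}$$

*Proof.* We first estimate the normalizing constant
$$\Xi(t)=\prod_{u\in V_i,\,v\in V_j}\big(1+w_t(z(u),z(v))\big),\qquad t\in[0,1].$$
Since $z$ is balanced, $V_i$ has $\pi(a)|V_i|(1+\xi_a)$ vertices of type $a$, where $|\xi_a|\le2\log^2n/\sqrt m$. Define $\xi'_b$ likewise for $V_j$. The sum of $w_t^2$ over the pairs is at most $4(d/(kq^2))^2=o(1)$. Hence
$$\ln\Xi(t)=N\sum_{a,b}\nu_t(a,b)(1+\xi_a)(1+\xi'_b)+o(1).$$
The main term is linear in $t$, with slope $Nq^2(\xi_1-\xi_0)(\xi'_1-\xi'_0)=O(d\log^2n/k)=o(1)$. It differs from $N$ by $O(N\log^2n/\sqrt m)=o(\kappa)$. Therefore $\Xi(t)\le2\,\Xi(\gamma)$ and $\exp(N)/\Xi(\gamma)\le2^\kappa$.

Let $P(t)=Q_e(t)\exp(N)/\Xi(\gamma)$. This polynomial has degree at most $n^2$ and is nonnegative on $[0,1]$. It is divisible by $t^{|M_e|}$, because $w_t(1,1)$ is proportional to $t$. By (G2), $|P(t)|\le2^{2\kappa}$ for $|t|\le2$.

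The left side of (8) equals $2^{|M_e|}P(\gamma)$. By (G1), the sum on the right side is at least
$$\tfrac14\Big(\int_0^1P(t)\,dt+2^{-2\kappa}\Big).\tag{9}$$

Let $P^*=\max_{[0,1]}P$. By the Markov brothers' inequality, $P\ge P^*/2$ on an interval of length $1/(4n^4)$. So $P^*\le8n^4\int_0^1P$.

Let $P_0$ be the truncation of $P$ to degree $4\kappa$. Cauchy's estimates bound the coefficient of $t^p$ in $P$ by $2^{2\kappa-p}$. Thus $|P-P_0|\le2^{-2\kappa}$ for $|t|\le1$. Applying Bernstein's inequality to $y\mapsto P_0(y^2)$ with $b=\sqrt{2\gamma}$ gives
$$\max_{|t|=2\gamma}|P(t)|\le2\exp\big(8\kappa\sqrt{2\gamma}\big)\,\big(P^*+2^{-2\kappa}\big).$$

Finally, the maximum modulus principle for $P(t)/t^{|M_e|}$ yields
$$2^{|M_e|}P(\gamma)\le\max_{|t|=2\gamma}|P(t)|.$$
Comparing with (9) proves (8) with $L=O(\kappa\sqrt\gamma+\log n)$. This is $O(h/\log n)$ by (1) and $h\ge\log^2 n$. ∎

### 3.7 Completing the Proof of Theorem 3

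For each $z\in\mathcal Z$, choose a largest set $J(z)\subseteq\binom R2$ such that
$$Z(z,J(z))\ge2^{-(L+1)|J(z)|}\,Z(z,\emptyset).\tag{10}$$
The empty set satisfies this inequality, so $J(z)$ exists. Since $(L+1)k^2=o(n)$, Lemma 6 implies that $10h|\bar J(z)|\ge\varepsilon n-o(n)$. Thus, for every $z\in\mathcal Z$, at least an $\varepsilon/10$ fraction of the pairs lie outside $J(z)$.

Draw $z$ from $\pi^n$ conditioned on $\mathcal Z$. Then draw $(\sigma,x)$ with probability proportional to its term in $Z(z,J(z))$. By Lemma 8, a random pair is good with probability $1-o(1)$. Hence there are $z\in\mathcal Z$ and $e=\{i,j\}\notin J(z)$ such that the states in which $e$ is good carry at least half of $Z(z,J(z))$.

Group these states by $\sigma$ and by all entries of $x$ other than $x_{ij}$ and $x_{ji}$. Within a group, $(x_{ij},x_{ji})$ ranges over $\mathcal A_{ij}\times\mathcal A_{ji}$, and every factor of (3) other than $\rho_e$ is constant. Applying Lemma 9 to each group gives
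$$Z(z,J(z)\cup\{e\})\ge2^{-L-1}Z(z,J(z)).$$
So $J(z)\cup\{e\}$ also satisfies (10), contradicting the choice of $J(z)$. This proves Theorem 3, and with it Theorem 1. ∎

## 4 Message Complexity in the Congested Clique Model

We now prove Theorem 2. Suppose that an algorithm succeeds w.h.p. in $n^{O(1)}$ rounds using at most $M$ messages. Put $k=\Delta^4$, which lies in the range of Theorem 1. We turn the algorithm into a protocol for $k$ players.

Each player simulates its vertices, taking their coins from the shared string, and routes all messages through the coordinator. A message, together with its round, sender, and receiver, takes $O(\log n)$ bits.

When the number of messages sent and received by a vertex is about to exceed $\Delta$, its host instead sends that vertex's neighbor list to the coordinator. If the excess is due to incoming messages, the coordinator requests the list. The coordinator has seen everything the vertex received. It can therefore simulate the vertex from then on and return its output at the end.

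A vertex that sends and receives $M_v$ messages accounts for $O(\min\{M_v,\Delta\}\log n)$ bits. The random partition is independent of the simulated execution. By a Chernoff bound, w.h.p. every player's conversation has $O((M/k+\Delta\log n)\log n)$ bits. We abort if this budget would be exceeded.

Lemma 2 now gives
$$(M/k+\Delta\log n)\log n=\Omega(c/\log n).$$
Since $\Delta\log^3n=o(c)$, we obtain $M=\Omega(kc/\log^2n)=\tilde\Omega(n\Delta^{1/4})$.

An algorithm in the node-capacitated clique sends $O(n\log n)$ messages per round, which gives the second claim. ∎

## Appendix A. Tools from Information Theory

We write $\mathbf H$, $\mathbf I$, and $\mathbf D$ for entropy, mutual information, and Kullback–Leibler divergence [7]. The following standard facts also hold under conditioning.

- **(I1)** If $Y$ and $Y'$ are independent, then $\mathbf I[\tau:Y]\le\mathbf I[\tau:Y\mid Y']$.
- **(I2)** If $P=\prod_jP_j$ is a product law and $Q$ has marginals $Q_j$, then $\sum_j\mathbf D(Q_j\|P_j)\le\mathbf D(Q\|P)$. In particular, $\sum_j\mathbf I[\tau:Y_j]\le\mathbf H[\tau]$ for independent $Y_j$.
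- **(I3)** For every function $g$, we have $\mathbf E_Q[g]\le\mathbf D(Q\|P)+\log\mathbf E_P[2^g]$. In particular, if $P(B)\le2^{-s}$, then $Q(B)\le(\mathbf D(Q\|P)+1)/s$.

Lemma 3 also uses the following entropy factorization inequality. Its tensorization step is standard.

**Lemma 10.** *Let $(a_v,b_v)$ be finitely many independent pairs of random variables with finite ranges. Suppose that each $a_v\in\{0,1\}$ takes both values with probability at least $q$, and that $\Pr[b_v=\emptyset\mid a_v]\ge1/2$ for both values of $a_v$. Write $a=(a_v)_v$ and $b=(b_v)_v$. Then every random variable $\tau$ satisfies*
$$\mathbf I[\tau:a,b]\le O(1/q)\cdot\big(\mathbf I[\tau:b\mid a]+\mathbf I[\tau:a\mid b]\big).$$

*Proof.* First let $P$ be the law of a single pair, and let $Q$ be any law on its support. Write $D=\mathbf D(Q\|P)$, and let $D_a$ and $D_b$ be the divergences between the respective marginals. The two conditional divergences are $D-D_a$ and $D-D_b$. Put $\eta=\sqrt{D-D_a}+\sqrt{D-D_b}$.

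By Pinsker's inequality, the laws $Q_aP_{b|a}$ and $Q_bP_{a|b}$ are within total variation distance $\eta$. Evaluate both at $(y,\emptyset)$ and divide by $P(b=\emptyset\mid a=y)\ge1/2$. With $\zeta=Q_b(\emptyset)/P_b(\emptyset)$, this gives
$$|Q_a(y)-\zeta P_a(y)|\le2\eta\qquad(y=0,1).$$
Summing over $y$ yields $|1-\zeta|\le4\eta$, and so $|Q_a(1)-P_a(1)|\le6\eta$. Bounding divergence by the $\chi^2$-distance gives $D_a=O(\eta^2/q)$. It follows that, for an absolute constant $K$,
$$D\le\frac Kq\,(2D-D_a-D_b),\qquad\text{or equivalently}\qquad D_a+D_b\le\Big(2-\frac qK\Big)D.\tag{11}$$

Inequality (11) extends to the product law. Apply it to the conditional law under $Q$ of each pair given all earlier pairs, take expectations, and sum. By the chain rule, the terms $D$ add up to the joint divergence. By the chain rule and convexity, the terms $D_a$ and $D_b$ add up to at least the divergences of the vectors $a$ and $b$.

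Finally, take $Q$ to be the law of $(a,b)$ given $\tau$, and average the first form of (11) over $\tau$. The result is the stated inequality. ∎
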